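# A Complete Refinement Operator with Quadratic Branching for Prenex Conjunctive Normal Forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nienhuys-Cheng, Van Laer, Ramon and De Raedt gave a weakly complete downward refinement operator for prenex conjunctive normal forms (PCNF), under which a formula can have exponentially many refinements. For every finite first order language without equality, we define an operator that is *complete for logical implication*. A formula of size $n$ has only $O(n^2)$ refinements, computable in polynomial time. If $\psi$ implies $\phi$, then one refinement chain leads from $\psi$ to $\phi$ itself. Another leads to an equivalent of $\phi$ in $O(|\psi|+|\phi|)$ steps, through formulas of linear size. The constants depend on the language. Six of the nine items of the operator generate exactly an extension of $\theta$-subsumption to PCNF, which is decidable in NP. If the language has a predicate of arity at least 2, we also prove three limits. Linear length is optimal when branching and formula sizes are polynomial, chains to $\phi$ itself have no computable length bound, and no locally finite, weakly complete operator is proper.

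## 1 Introduction

A top-down learning system starts with a strong hypothesis and weakens it until it agrees with the examples. The possible weakenings are supplied by a downward refinement operator [S81, NW97]. The operator is *weakly complete* if every hypothesis can be reached, up to equivalence, from the empty clause $\top=\Box$. It is *complete* if the same holds from every hypothesis for all its consequences. Completeness is needed when a system revises a given theory, or commits to a hypothesis and does not return to $\top$.

Nienhuys-Cheng, Van Laer, Ramon and De Raedt [NLRR00] extended refinement to PCNF with existential variables. Their main result, Theorem 21, says that their operator $\rho$ is weakly complete. It is not complete when chains must start at the given formula. For instance, $p$ implies $(p\vee q)\wedge(p\vee r)$, which is not equivalent to a single clause, and $\rho$ never increases the number of clauses. The operator is also expensive, because it replaces an arbitrary set of term occurrences by an existential variable in one step. If all parameters of the search space are at most $b$, their bound on the number of refinements is exponential in $b$ for function-free languages and double exponential otherwise. They close with questions about completeness, about a counterpart of resolution for PCNF, and about a counterpart of subsumption.

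We address these three questions with one operator $\delta$. For every finite language without equality we prove the following.

1. $\delta(\psi)$ has $O(|\psi|^2)$ elements and is computable in polynomial time (Theorem 18).
2. $\psi\models\phi$ iff a $\delta$-chain leads from $\psi$ to $\phi$ itself (Theorem 17).
3. If $\psi\models\phi$, then a chain of length $O(|\psi|+|\phi|)$, through formulas of size $O(|\psi|+|\phi|)$, leads from $\psi$ to an equivalent of $\phi$ (Theorem 20).
4. The first six items of $\delta$ generate exactly a subsumption order on PCNF. This order is in NP and is the classical one on universal theories (Theorems 8 and 15).

Statement 3 does not conflict with the undecidability of implication. The short chain exists for all $\psi$ and $\phi$ and ends in an equivalent of $\psi\vee\phi$. The chain in statement 2, by contrast, is a proof of $\phi$ from $\psi$.

For universal clausal theories, a locally finite operator that is complete for implication is given in [NW97, Chapter 17]. It combines resolution with subsumption. We will see that these two do not suffice for statement 2: they cannot lead from $p(a)\vee p(b)$ to $\exists x\,p(x)$. One further item, which exchanges two parts of the prenex, fills the gap.

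The closest result in proof theory is Craig's linear reasoning [C57], a complete calculus of one-premise rules. The use of copying, instantiation and existential generalization along a chain is his. His calculus is not a locally finite operator on PCNF, since it passes through non-prenex formulas and allows arbitrary terms and arbitrary propositional inferences in one step. Statement 2 achieves completeness inside the PCNF of the given language, with quadratically many choices per step.

Reaching a target by combining it with the current hypothesis is, in dual form, an idea from description logic [LH10]. For PCNF the direct combination has quadratic size. We make it linear with a switch in the spirit of Tseitin [T68], but without new predicates. A subsumption relation for quantified formulas appears in [FCPS24], where formulas of a common shape are compared by permuting variables within quantifier blocks. Ours compares arbitrary prenexes by means of Skolem terms. Such terms were used in [CMM15] to decide implication between quantified conjunctions of atoms; see also [C26] on that problem.

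Section 2 collects the facts we need about PCNF, and Section 3 introduces subsumption. We define $\delta$ in Section 4 and prove its completeness in Section 5. Section 6 bounds the number of refinements and the length of chains, and shows what no operator can achieve.

## 2 Prenex Conjunctive Normal Forms

We first fix notation and recall two classical theorems. We then describe how PCNF are combined, and when two parts of a prenex may change places.

### 2.1 Preliminaries

Throughout, $\mathcal L$ is a first order language without equality, with $P\geq1$ predicate symbols and $F\geq0$ function symbols. Constants are function symbols of arity 0. Domains are nonempty. Constants hidden in $O$ and $\Omega$ may depend on $\mathcal L$.

**Definition 1.** A *clause* is a finite set of literals, read as a disjunction. It is a *tautology* if it contains an atom and its negation. A *matrix* is a finite set of clauses, read as a conjunction. A *PCNF* is a formula $QM$, where the *prenex* $Q=q_1x_1\ldots q_nx_n$ quantifies distinct variables and $M$ is a matrix. We identify formulas that differ only in the names of bound variables. The search space $S$ consists of the closed PCNF of $\mathcal L$, and $\top$ is the matrix $\{\Box\}$ with empty prenex.

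The *size* $|t|$ of a term is its number of symbol occurrences. The size of a PCNF is one plus the total number of its quantifiers, its clauses, and the occurrences of predicates, function symbols and variables in its matrix.

The letters $\psi,\phi,\chi$ denote members of $S$, while $\alpha,\beta,\gamma$ may have free variables. When we write $R\alpha$, the prenex $R$ binds all free variables of $\alpha$ and none of its bound variables. The word *propositionally* means that distinct atoms are treated as independent propositional letters. Both parts of the next theorem can be found in [NW97].

**Theorem 2.** *(a) (Herbrand) Suppose a set of universally quantified clauses, in a language with a constant, implies a ground clause $D$. Then finitely many ground instances of these clauses imply $D$ propositionally.*

*(b) (Lee [L67]) If a finite set of clauses propositionally implies a clause $D$ that is not a tautology, then a subset of $D$ can be derived from it by propositional resolution.*

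### 2.2 Combining and separating PCNF

**Definition 3.** For matrices $M,N$ let $M\otimes N=\{C\cup D\mid C\in M,\ D\in N\}$. For $\alpha=QM$ and $\beta=Q'N$, with bound variables renamed apart, let
$$\alpha\sqcap\beta=QQ'(M\cup N),\qquad \alpha\sqcup\beta=QQ'(M\otimes N).$$
These PCNF are equivalent to $\alpha\wedge\beta$ and $\alpha\vee\beta$, respectively.

**Definition 4.** Consider $Q_0Q_1Q_2M\in S$. For $C\in M$ and $i=1,2$, let $C^i$ be the set of literals of $C$ that contain a variable of $Q_i$. Let $C^0$ be the set of remaining literals. We say that $M$ *separates* $Q_1$ from $Q_2$ if, for all $C,D\in M$,

- $C^1\cap C^2=\emptyset$, and
- $C^0\cup C^1\cup D^0\cup D^2$ includes a clause of $M$.

**Lemma 5.** *(a) If $M$ separates $Q_1$ from $Q_2$, then $Q_0Q_1Q_2M\Leftrightarrow Q_0Q_2Q_1M$.*

*(b) Let $M=M_0\cup(M_1\otimes M_2)$, where variables of $Q_1$ occur only in $M_1$ and variables of $Q_2$ only in $M_2$. Then $M$ separates $Q_1$ from $Q_2$.*

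**Proof** (a) Fix an interpretation and values for the variables of $Q_0$. Let $M'$ be the set of $C\in M$ for which $C^0$ is false. For $i=1,2$, let $K_i$ be the conjunction of the $C^i$ with $C\in M'$.

Now give arbitrary values to the other variables. If $K_1$ or $K_2$ is true, then $M$ is true. If both are false, there are $C,D\in M'$ with $C^1$ and $D^2$ false. Then $C^0\cup C^1\cup D^0\cup D^2$ is false, and hence so is $M$. Thus $M$ has the truth value of $K_1\vee K_2$. No variable of $Q_2$ occurs in $K_1$, and no variable of $Q_1$ occurs in $K_2$. So both $Q_1Q_2M$ and $Q_2Q_1M$ have the truth value of $Q_1K_1\vee Q_2K_2$.

(b) The first condition is immediate. If $C$ or $D$ belongs to $M_0$, then that clause is included in $C^0\cup D^0$. Otherwise write $C=C_1\cup C_2$ and $D=D_1\cup D_2$ with $C_i,D_i\in M_i$. Then $C^0\cup C^1\cup D^0\cup D^2$ includes $C_1\cup D_2\in M$. ∎

## 3 Subsumption and Specializations

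A clause $C$ *$\theta$-subsumes* a clause $D$ if $C\theta\subseteq D$ for some substitution $\theta$. To compare two PCNF, we turn the existential variables of the first into Skolem terms and look for terms that witness those of the second. The Skolem symbols serve only for this comparison. They never occur in a refinement.

### 3.1 Two orders on PCNF

**Definition 6.** Let $\psi=QM$ and $\phi=Q'N$. Extend $\mathcal L$ to $\mathcal L_\psi$ by a new constant $c$ and a new function symbol $g_y$ for each existential variable $y$ of $\psi$. Let $\sigma_\psi$ replace each such $y$ by $g_y(u_1,\ldots,u_k)$, where $u_1,\ldots,u_k$ are the universal variables before $y$. Put $\mathrm{sk}(\psi)=M\sigma_\psi$.

A *witness substitution* $\tau$ replaces each existential variable $y$ of $\phi$ by a term of $\mathcal L_\psi$ whose variables are universal variables preceding $y$ in $Q'$.

- $\psi$ *subsumes* $\phi$, written $\psi\succeq\phi$, if for some such $\tau$ every clause of $N\tau$ is $\theta$-subsumed by a clause of $\mathrm{sk}(\psi)$.
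- $\psi$ *explicitly implies* $\phi$, written $\psi\Vdash\phi$, if for some such $\tau$ we have $\mathrm{sk}(\psi)\models N\tau$, both sides being universally closed.

For universal theories, these are the usual subsumption and implication.

*Example 1.* Let $\psi=\forall x\exists y\,r(x,y)$, so that $\mathrm{sk}(\psi)$ is $r(x,g(x))$. Then $\psi$ subsumes $\forall u\exists v\exists w(r(u,v)\wedge r(v,w))$, with $\tau=\{v/g(u),\,w/g(g(u))\}$.

The formula $p(a)\vee p(b)$ implies $\exists x\,p(x)$, but not explicitly. Indeed, for every ground term $t$ it has a Herbrand model in which $p(t)$ is false.

### 3.2 Properties of the orders

**Lemma 7.** *The relations $\succeq$ and $\Vdash$ are reflexive and transitive. If $\psi\succeq\phi$ then $\psi\Vdash\phi$, and if $\psi\Vdash\phi$ then $\psi\models\phi$.*

**Proof** Reflexivity follows by taking $\tau=\sigma_\psi$, and the first implication is clear. For the second, expand a model of $\psi$ to a model of $\mathrm{sk}(\psi)$. There $N\tau$ holds for all values of the universal variables. Since $y\tau$ depends only on universal variables before $y$, the formula $\phi$ is true.

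For transitivity, let $\tau_1$ relate $\psi$ to $\chi$, which has matrix $K$, and let $\tau_2$ relate $\chi$ to $\phi$, which has matrix $N$. Define a map $h$ from terms of $\mathcal L_\chi$ to terms of $\mathcal L_\psi$. It fixes variables and $c$, it commutes with the symbols of $\mathcal L$, and
$$h(g_y(s_1,\ldots,s_k))=(y\tau_1)\{u_1/h(s_1),\ldots,u_k/h(s_k)\},$$
where $u_1,\ldots,u_k$ are the universal variables before $y$ in $\chi$. Extend $h$ to clauses and substitutions. Then $h(\mathrm{sk}(\chi))=K\tau_1$, and $h(E\theta)=h(E)h(\theta)$ by induction on terms. As $h$ introduces no variables, $\tau=h(\tau_2)$ is a witness substitution for $\phi$.

In the case of $\succeq$, take $D\in N$. There are $E\in\mathrm{sk}(\chi)$ and $C\in\mathrm{sk}(\psi)$ with $E\theta\subseteq D\tau_2$ and $C\theta'\subseteq h(E)$ for some $\theta,\theta'$. Then $C\theta'h(\theta)\subseteq h(E\theta)\subseteq D\tau$.

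In the case of $\Vdash$, take a model of $\mathrm{sk}(\psi)$ and interpret each Skolem symbol $g_y$ of $\chi$ by the term $y\tau_1$. Every term $t$ then has the value of $h(t)$. Since $K\tau_1$ is true, so is $\mathrm{sk}(\chi)$, hence $N\tau_2$, hence $N\tau$. ∎

**Theorem 8.** *Deciding $\psi\succeq\phi$ is in NP. It is NP-complete if $\mathcal L$ has a predicate of arity at least 2. If $\psi\succeq\phi$, then $\tau$ and the substitutions $\theta$ for the clauses of $\phi$ can be chosen with polynomially many distinct subterms altogether.*

**Proof** For each clause $D$ of $\phi$, guess a clause of $\mathrm{sk}(\psi)$, rename it with fresh variables, and guess a literal of $D$ for each of its literals. Unify all these pairs simultaneously, treating the universal variables of $\phi$ as constants. A most general unifier $\mu$, if there is one, can be computed in polynomial time as a graph with shared subterms [PW78]. Accept if, for every existential $y$ of $\phi$, all universal variables of $\phi$ in $y\mu$ precede $y$.

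If we accept, replacing the remaining unknowns by $c$ gives $\tau$ and the $\theta$'s, with polynomially many subterms. Conversely, any solution is an instance of $\mu$ for a suitable guess. Every universal variable of $\phi$ in $y\mu$ then occurs in $y\tau$, so we accept.

For hardness, write a graph as the universally quantified clause of its edges. It subsumes the clause of the symmetric triangle iff the graph is 3-colourable. ∎

## 4 A Refinement Operator

### 4.1 The operator $\delta$

**Definition 9.** A *refinement operator* $\eta$ assigns a set $\eta(\psi)\subseteq S$ to each $\psi\in S$. It is *downward* if $\psi$ implies every member of $\eta(\psi)$, and *proper* if in addition no member is equivalent to $\psi$. It is *locally finite* if every $\eta(\psi)$ is finite. A *chain* of length $k\geq0$ from $\psi$ to $\phi$ is a sequence $\psi=\psi_0,\ldots,\psi_k=\phi$ with $\psi_i\in\eta(\psi_{i-1})$.

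A downward operator is *complete* if, whenever $\psi\models\phi$, there is a chain from $\psi$ to an equivalent of $\phi$. It is *weakly complete* if this holds for $\psi=\top$.

In [NLRR00] both ends of a chain may be replaced by equivalent formulas. Our chains are therefore also chains in that sense.

**Definition 10.** For $\psi=QM\in S$, the set $\delta(\psi)$ consists of the formulas given by the following nine items. Here $z$ and $\bar z=z_1,\ldots,z_k$ are distinct new variables, and $k\geq0$ is the arity of the symbol concerned.

1. *Substitution.* Let $x$ be universal. Either replace $x$ throughout $M$ by a variable that precedes it, and remove $\forall x$; or replace $x$ throughout $M$ by a term $f(\bar z)$, and $\forall x$ by $\forall\bar z$.
2. *Adding a literal.* For $C\in M$ and $L=p(\bar z)$ or $L=\neg p(\bar z)$, form $Q\forall\bar z\,(M\cup\{C\cup\{L\}\})$.
3. *Removing a clause.* Remove one clause from $M$.
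4. *Vacuous quantifiers.* Insert $\forall z$ or $\exists z$ anywhere in $Q$, or remove a quantifier whose variable does not occur in $M$.
5. *Existential replacement.* Let $y$ be existential, and let $t$ be a term all of whose variables precede $y$. Suppose $D\{y/t\}\in M$ for every $D\in M$. Add a clause obtained from a clause of $M$ by replacing one occurrence of $t$ by $y$.
6. *Copying.* For $Q=Q_0Q_1$, form $Q_0Q_1Q_1'(M\cup M')$, where the primes rename the variables of $Q_1$ to new ones.
7. *Adding a tautology.* Form $Q\forall\bar z\,(M\cup\{\{p(\bar z),\neg p(\bar z)\}\})$.
8. *Resolution.* For $C,D\in M$ and an atom $A$ with $A\in C$ and $\neg A\in D$, add the clause $(C\setminus\{A\})\cup(D\setminus\{\neg A\})$.
9. *Exchange.* If $Q=Q_0Q_1Q_2$ and $M$ separates $Q_1$ from $Q_2$, form $Q_0Q_2Q_1M$.

We write $\psi\leadsto\phi$ if there is a $\delta$-chain from $\psi$ to $\phi$. We write $\leadsto_s$ if items 1–6 suffice, and $\leadsto_r$ if items 1–8 suffice.

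Item 5 is the reason why $\delta$ avoids exponential branching. It changes one occurrence at a time and keeps the old clauses as evidence that $t$ is still a possible value of $y$.

*Example 2.* Let $A=p(x,x,x,x)$. The labels on the arrows name the items used.
$$\begin{aligned}
\exists x\,A&\xrightarrow{4,5}\exists x\exists y\,(A\wedge p(x,x,y,x))\\
&\xrightarrow{5}\exists x\exists y\,(A\wedge p(x,x,y,x)\wedge p(x,x,y,y))\xrightarrow{3,3}\exists x\exists y\,p(x,x,y,y).
\end{aligned}$$

**Theorem 11.** *If $\psi\leadsto_s\phi$ then $\psi\succeq\phi$. If $\psi\leadsto_r\phi$ then $\psi\Vdash\phi$. The operator $\delta$ is downward.*

**Proof** By Lemma 7 it suffices to treat one step. Put $\sigma=\sigma_\psi$. We give a witness substitution $\tau$ for each of items 1–8.

In item 1, let $t$ be the term that replaces $x$. Put $\theta=\{x/t\sigma\}$, and $y\tau=y\sigma\theta$ for existential $y$. Since $x$ does not occur in $t\sigma$, we have $C\{x/t\}\tau=C\sigma\theta$ for all $C\in M$.

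In items 2 and 3 take $\sigma$. In item 4 take $\sigma$ as well, with $c$ as the value of an inserted existential variable, and with $c$ in place of a removed universal variable.

In item 5 put $y\tau=t\sigma$, and let $\tau$ agree with $\sigma$ elsewhere. Every clause $E$ of the new matrix satisfies $E\{y/t\}\in M$. Hence $E\tau=E\{y/t\}\sigma\in\mathrm{sk}(\psi)$.

In item 6 use $\sigma$ on the old variables. For a new existential $y'$, let $y'\tau$ be $y\sigma$ with the variables of $Q_1$ primed. Every resulting clause is a variant of a clause of $\mathrm{sk}(\psi)$.

Thus items 1–6 yield subsumed formulas. Items 7 and 8 add a propositional consequence of $M$, so $\tau=\sigma$ shows explicit implication. Item 9 yields an equivalent formula by Lemma 5(a). ∎

### 4.2 Some basic chains

**Lemma 12.** *Let $t$ be a term of $\mathcal L$ whose variables are bound in $R$.*

*(a) $R\forall x\,\alpha\leadsto_s R\,\alpha\{x/t\}$ in $|t|$ steps.*

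*(b) Let $QM,QN\in S$. If every clause of $N$ includes a clause of $M$, then $QM\leadsto_s QN$. If every clause of $N$ includes a clause of $M$ or is a tautology, then $QM\leadsto_r QN$. In both cases the length of the chain and the sizes of its formulas are $O(|QM|+|QN|)$.*

*(c) $R\,\alpha\{y/t\}\leadsto_s R\exists y\,\alpha$.*

*(d) $R(\alpha_1\sqcap\ldots\sqcap\alpha_k)\leadsto_s R(\alpha_i\sqcap\alpha_1\sqcap\ldots\sqcap\alpha_k)$ for $1\leq i\leq k$.*

**Proof** (a) For a variable $t$ this is item 1. For $t=f(t_1,\ldots,t_k)$, replace $x$ by $f(\bar z)$ and apply induction to $z_1,\ldots,z_k$ in turn.

(b) Let $D\in N$ include $C\in M$. Add the literals of $D\setminus C$ to $C$ one at a time, each by item 2 followed by (a) on the new variables. Remove each auxiliary clause once its successor is finished, unless it belongs to $M\cup N$. If $D$ is a tautology, first obtain a clause $\{A,\neg A\}\subseteq D$ by item 7 and (a), and continue in the same way. The number of steps and the extra space are linear in the size of $D$. When all of $N$ is present, remove the other clauses.

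(c) Let $M$ be the matrix of $\alpha$. Insert $\exists y$ after $R$. For $D\in M$, choose $D_0\subseteq D$ containing exactly one preimage of each literal of $D\{y/t\}$. The clause $D_0\{y/t\}=D\{y/t\}$ is present. Starting from it, change back the occurrences of $t$ that came from $y$, one at a time. Every clause added in this way is mapped to $D\{y/t\}$ by $\{y/t\}$, so the condition of item 5 holds throughout. No literals merge, since their images are distinct. When every $D_0$ is present, apply (b).

(d) Apply item 6 with $Q_0=R$. Keep the whole second copy, and keep only $\alpha_i$ from the first copy, using items 3 and 4. ∎

## 5 The Operator $\delta$ is Complete

Suppose $\psi\models\phi$. We will construct a chain $\psi\leadsto\psi'\leadsto\phi$ from three ingredients.

1. Items 1–6 can produce any finitely many instances of $\mathrm{sk}(\psi)$, with existential variables standing for the Skolem terms. It follows that items 1–8 reach every explicit consequence.
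2. With item 9 we can conjoin to $\psi$ a PCNF of $\phi\vee\neg\phi$. Call the result $\psi'$.
3. The Skolem symbols of $\psi'$ supply the witnesses for $\phi$ that $\psi$ may lack, so $\psi'\Vdash\phi$.

*Example 3.* Let $C=p(a)\vee p(b)$. The following chain leads from $C$ to $\exists x\,p(x)$. By Example 1 and Theorem 11, every such chain uses item 9.
$$\begin{aligned}
C&\xrightarrow{7}\forall z\,(C\wedge(p(z)\vee\neg p(z)))\\
&\xrightarrow{4,5,3}\forall z\exists x\,(C\wedge(p(x)\vee\neg p(z)))\\
&\xrightarrow{9}\exists x\forall z\,(C\wedge(p(x)\vee\neg p(z)))=\psi'\\
&\xrightarrow{6,1,1}\exists x\,(C\wedge(p(x)\vee\neg p(a))\wedge(p(x)\vee\neg p(b)))\\
&\xrightarrow{8,8,3,3,3,3}\exists x\,p(x).
\end{aligned}$$

### 5.1 Subsumption and explicit implication

Fix $\psi=q_1x_1\ldots q_nx_nM$ and $\phi$, with disjoint variables. Let $U$ be the set of universal variables of $\phi$. In this subsection, terms of $\mathcal L_\psi$ have their variables in $U$. Such a term is a *Skolem term* if its outermost symbol is some $g_{x_j}$.

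Choose a distinct new variable $v_s$ for each Skolem term $s$, and one more variable $v_c$. Let $t^*$ be obtained from $t$ by replacing each maximal Skolem subterm $s$ by $v_s$, and each remaining $c$ by $v_c$. Then $t^*$ is a term of $\mathcal L$. The map $*$ commutes with the symbols of $\mathcal L$, and we extend it to clauses and matrices.

**Definition 13.** A *path* is a sequence $\pi=(t_1,\ldots,t_i)$ of terms of $\mathcal L_\psi$, with $0\leq i\leq n$, that satisfies the following condition. Call $t_j$ a *universal entry* if $x_j$ is universal. Whenever $x_j$ is existential, $t_j$ must be $g_{x_j}$ applied to the earlier universal entries. We put
$$\psi[\pi]=q_{i+1}x_{i+1}\ldots q_nx_n\,M\{x_1/t_1^*,\ldots,x_i/t_i^*\}.$$
A Skolem term $s$ with outermost symbol $g_{x_j}$ is the last entry of exactly one path of length $j$. We denote this path by $\pi_s$.

A finite set $\Pi$ of paths is *saturated* if it contains the empty path, every initial segment of a member, and $\pi_s$ for every Skolem subterm $s$ of an entry of a member. Let $\psi[\Pi]$ be the $\sqcap$ of all $\psi[\pi]$ with $\pi\in\Pi$, in some order.

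A prenex $R$ *fits* $\Pi$ if it binds $v_c$ and all variables occurring in $\Pi$, and, for every Skolem term $s$, it binds $v_s$ iff $\pi_s\in\Pi$.

If $R$ fits a saturated $\Pi$, then $R\,\psi[\Pi]\in S$.

**Lemma 14.** *Let $R$ fit a saturated $\Pi$, and let $\pi$ be a path whose variables are bound in $R$. Then there are a saturated $\Pi'\supseteq\Pi\cup\{\pi\}$ and a sequence $\bar v$ of variables $v_s$ such that $R\exists\bar v$ fits $\Pi'$ and*
$$R\,\psi[\Pi]\leadsto_s R\exists\bar v\,\psi[\Pi'].$$

**Proof** Give variables and constants depth 1. Let $d(\pi)$ be the largest depth of a universal entry of $\pi$, or 0 if there is none. We use induction on $d(\pi)$ and, for equal values, on the length of $\pi$.

If $\pi\in\Pi$, there is nothing to prove. Otherwise let $\pi$ have length $i\geq1$ and last entry $t$, and let $\pi^-$ be $\pi$ without that entry. The induction hypothesis applies to $\pi^-$. If $x_i$ is universal, it also applies to $\pi_s$ for each Skolem subterm $s$ of $t$. Indeed, the universal entries of $\pi_s$ are the arguments of $s$, so $d(\pi_s)<d(\pi)$. After extending $R$ and $\Pi$, we may assume that all these paths are in $\Pi$. We may also assume that still $\pi\notin\Pi$.

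Now $\Pi\cup\{\pi\}$ is saturated. For universal $x_i$ we have just arranged this. For existential $x_i$ we have $\pi_t=\pi$, and the proper subterms of $t$ occur in $\pi^-$.

Write $\psi[\pi^-]=q_ix_i\,\alpha$, so that $\psi[\pi]=\alpha\{x_i/t^*\}$. By Lemma 12(d),
$$R\,\psi[\Pi]\leadsto_s R\,q_ix_i\,(\alpha\sqcap\psi[\Pi]).$$
If $x_i$ is universal, then $R$ binds all variables of $t^*$. Lemma 12(a) leads to $R\,\psi[\Pi\cup\{\pi\}]$. The prenex $R$ still fits, since $\pi$ is not of the form $\pi_s$.

If $x_i$ is existential, then $t^*=v_t$. This variable is not bound in $R$, because $\pi_t\notin\Pi$. After renaming $x_i$ to $v_t$, the formula we have reached is $R\exists v_t\,\psi[\Pi\cup\{\pi\}]$, and $R\exists v_t$ fits $\Pi\cup\{\pi\}$. ∎

**Theorem 15.** *For all $\psi,\phi\in S$, we have $\psi\leadsto_s\phi$ iff $\psi\succeq\phi$, and $\psi\leadsto_r\phi$ iff $\psi\Vdash\phi$.*

**Proof** One direction is Theorem 11. For the other we treat both cases together, and $\leadsto$ stands for $\leadsto_s$ or $\leadsto_r$, respectively. Let $\phi=q'_1y_1\ldots q'_my_mN$, and let $\tau$ be the witness substitution. Note that $y\tau=y$ for universal $y$. Put
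$$\alpha_k=q'_{k+1}y_{k+1}\ldots q'_my_m\,N\{y_1/(y_1\tau)^*,\ldots,y_k/(y_k\tau)^*\}.$$
We prove the following claim for $k=m,m-1,\ldots,0$.

> Let $R$ fit a saturated $\Pi$. Suppose $R$ binds all variables of $(y_1\tau)^*,\ldots,(y_k\tau)^*$, and none of $y_{k+1},\ldots,y_m$. Then $R\,\psi[\Pi]\leadsto R\,\alpha_k$.

*Let $k=m$.* Then $R$ binds all of $U$, and $\alpha_m=(N\tau)^*$. We choose a finite set $G$ of instances $C\theta$ with $C\in\mathrm{sk}(\psi)$ and with variables in $U$. In the case of $\succeq$, we choose $G$ so that every clause of $N\tau$ includes a member of $G$. In the case of $\Vdash$, we choose $G$ so that it implies $N\tau$ propositionally. This is possible by Theorem 2(a), with the members of $U$ regarded as constants.

For each chosen $C\theta$, let $\theta$ send the universal variables of $\psi$ that do not occur in $C$ to $c$. The values of $\theta$ are then the universal entries of a path $\pi$ of length $n$, and $(C\theta)^*$ is a clause of $\psi[\pi]$. By Lemma 14 we reach a formula whose prenex begins with $R$ and whose matrix includes $G^*$.

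In the case of $\succeq$, Lemma 12(b) now turns the matrix into $(N\tau)^*$. In the case of $\Vdash$, the set $G^*$ implies $(N\tau)^*$ propositionally, because $*$ replaces atoms uniformly by atoms. We apply item 8 as in Theorem 2(b), and then Lemma 12(b). In both cases we finish by removing the quantifiers after $R$.

*Let $k<m$ and let $y=y_{k+1}$ be universal.* Item 4 and the claim for $k+1$ give
$$R\,\psi[\Pi]\leadsto R\forall y\,\psi[\Pi]\leadsto R\forall y\,\alpha_{k+1}=R\,\alpha_k.$$

*Let $k<m$ and let $y=y_{k+1}$ be existential.* The variables of $y\tau$ precede $y$, so they are bound in $R$. Apply Lemma 14 to $\pi_s$ for every Skolem subterm $s$ of $y\tau$. The resulting prenex $R\exists\bar v$ binds all variables of $(y\tau)^*$. Hence
$$R\,\psi[\Pi]\leadsto R\exists\bar v\,\psi[\Pi']\leadsto R\exists\bar v\,\alpha_{k+1}\leadsto R\exists\bar v\,\alpha_k\leadsto R\,\alpha_k.$$
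The second arrow is the claim for $k+1$, and the third is Lemma 12(c). The last is item 4, since the free variables of $\alpha_k$ are bound in $R$.

This proves the claim. Take $k=0$ and $R=\forall v_c$, and let $\Pi$ consist of the empty path. We obtain $\psi\leadsto\forall v_c\,\psi\leadsto\forall v_c\,\phi\leadsto\phi$. ∎

### 5.2 Logical implication

Call $\alpha=QN$ and $\bar\alpha=\bar Q\bar N$ *opposite* if $\bar Q$ is $Q$ with $\forall$ and $\exists$ interchanged, and $\bar N$ is propositionally equivalent to $\neg N$. Then $\bar\alpha$ is equivalent to $\neg\alpha$. Every member of $S$ has an opposite in $S$.

**Lemma 16.** *Let $RM\in S$, and let $\alpha,\bar\alpha$ be opposite, with free variables bound in $R$. Then $RM\leadsto R(M\sqcap(\alpha\sqcup\bar\alpha))$.*

**Proof** By Lemma 5(b), item 9 gives
$$R'(M\sqcap(\beta\sqcup\gamma))\leadsto R'(M\sqcap(\gamma\sqcup\beta))\tag{1}$$
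for all $\beta,\gamma$ and every prenex $R'$ that binds the free variables.

We use induction on the length of the prenex of $\alpha$. If it is empty, then $\alpha\sqcup\bar\alpha$ is a propositionally valid matrix. All its clauses are tautologies, so Lemma 12(b) applies.

Otherwise, by (1) and symmetry, we may assume that $\alpha=\forall x\,\beta$ and $\bar\alpha=\exists x\,\bar\beta$, where $\beta,\bar\beta$ are opposite. With a new variable $x'$ we have
$$\begin{aligned}
RM&\leadsto R\forall x\,M&&\text{by item 4}\\
&\leadsto R\forall x\,(M\sqcap(\bar\beta\sqcup\beta))&&\text{by induction}\\
&\leadsto R\forall x\exists x'\,(M\sqcap(\bar\beta\{x/x'\}\sqcup\beta))&&\text{by Lemma 12(c)}\\
&=R\forall x\,(M\sqcap(\bar\alpha\sqcup\beta))\\
&\leadsto R\forall x\,(M\sqcap(\beta\sqcup\bar\alpha))&&\text{by (1).}
\end{aligned}$$
Since $x$ is free neither in $M$ nor in $\bar\alpha$, the last formula is $R(M\sqcap(\alpha\sqcup\bar\alpha))$. ∎

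**Theorem 17.** *For all $\psi,\phi\in S$, we have $\psi\models\phi$ iff there is a $\delta$-chain from $\psi$ to $\phi$. In particular, $\delta$ is complete.*

**Proof** One direction is Theorem 11. Let $\psi=QM$ imply $\phi=Q'N$. Let $\bar\phi=Q''K$ be an opposite of $\phi$, renamed so that the three prenexes have disjoint variables. By Lemma 16,
$$\psi\leadsto\psi'=QQ'Q''(M\cup(N\otimes K)).$$
By Theorem 15 it remains to show that $\psi'\Vdash\phi$. For an existential variable $y$ of $Q'$, let $y\tau$ be $y\sigma_{\psi'}$ with the universal variables of $Q$ replaced by $c$. This is a witness substitution for $\phi$.

Let $I$ be a model of $\mathrm{sk}(\psi')$. Then $I$ satisfies $\psi'$, hence $\psi$, hence $\phi$. Give the universal variables of $Q$ the value of $c$, and those of $Q'$ arbitrary values. Give the existential variables of $Q$ and $Q'$ the values of their Skolem terms. The Skolem functions for $Q''$ show that $Q''(N\otimes K)$ is true under this assignment. This formula is equivalent to $N\vee\neg\phi$. As $\phi$ is true, $N$ is true under the assignment. Thus $N\tau$ holds in $I$ for all values of its variables. ∎

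## 6 The Complexity of the Refinement Operator

The cost of a search depends on the number of refinements of a formula and on the number of steps to the target. We bound both, and then prove limits that apply to other operators as well.

### 6.1 The number of refinements

**Theorem 18.** *If $|\psi|=n$, then $|\delta(\psi)|\leq4n^2+(F+3P+5)n$. Every refinement has size $O(n)$, and $\delta(\psi)$ is computable in polynomial time.*

**Proof** Item 1 gives at most $n^2+Fn$ refinements. Items 2, 3, 4, 6 and 7 give at most $2Pn$, $n$, $3n$, $n$ and $P$, respectively. Item 5 is determined by a variable and a term occurrence, item 8 by two literal occurrences, and item 9 by two places in the prenex. Each of these three gives at most $n^2$ refinements. The size bound is immediate from the definition. The conditions in items 5 and 9 require polynomially many comparisons of clauses. ∎

Consider the search spaces of [NLRR00, Section 6]. There the numbers of symbols, variables, clauses and literals per clause, the arities and the term depth are all at most $b$. For function-free languages $n=O(b^3)$, so $O(b^6)$ refinements replace their bound of order $2^{b^3}$. With function symbols $n\leq b^{O(b)}$, so a single exponential replaces their double exponential.

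### 6.2 The length of chains

If $\psi\models\phi$, then $\psi\sqcup\phi$ is equivalent to $\phi$, and item 4 and Lemma 12(b) lead from $\psi$ to $\psi\sqcup\phi$. This chain has length $O(|\psi|\cdot|\phi|)$. To make it linear, we let existential variables choose between $\psi$ and $\phi$. They can do so whenever some predicate takes both truth values. We call an interpretation *flat* if this fails, that is, if every predicate is constantly true or constantly false.

Let $p_1,\ldots,p_P$ be the predicates. Take tuples $\bar u_i,\bar w_i$ of distinct new variables, with concatenations $\bar u$ and $\bar w$, and put
$$\Sigma=\{\{\neg p_i(\bar u_i),\,p_i(\bar w_i)\}\mid 1\leq i\leq P\}.$$
In every interpretation $\Sigma$ can be made true, by taking $\bar w=\bar u$. It can be made false iff the interpretation is not flat. Fix a matrix $\bar\Sigma$ over the same atoms that is propositionally equivalent to $\neg\Sigma$.

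**Lemma 19.** *For every $\phi\in S$ there is a $\phi^\flat\in S$ of size $O(1)$ whose models are exactly the flat models of $\phi$.*

**Proof** In a flat interpretation the value of an atom depends only on its predicate. So the value of $\phi$ depends only on the vector of the $P$ truth values. For each vector that falsifies $\phi$, take the clause over $p_1(\bar u_1),\ldots,p_P(\bar u_P)$ that is false for exactly this vector. Let $T$ be the set of these at most $2^P$ clauses, and put $\phi^\flat=\forall\bar u\forall\bar w(\Sigma\cup T)$. ∎

**Theorem 20.** *For all $\psi,\phi\in S$ there is a $\delta$-chain from $\psi$ to an equivalent of $\psi\vee\phi$ whose length and formula sizes are $O(|\psi|+|\phi|)$. If $\psi\models\phi$, it ends in an equivalent of $\phi$. For $\psi=\top$, such a chain leads to $\phi$ itself.*

**Proof** Let $\psi=QM$, $\phi=Q'N$ and $\phi^\flat=Q''K$, renamed so that their variables are disjoint from each other and from $\bar u,\bar w$. The clauses of $\Sigma\{\bar w/\bar u\}$ are tautologies. So item 4 and Lemma 12(b) lead from $\psi$ to
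$$\exists\bar u\exists\bar w\,QQ'Q''\,(M\cup\Sigma\{\bar w/\bar u\}).$$
Each variable of $\bar w$ occurs exactly once in $\Sigma$. Put these variables in place one by one with item 5, each time removing the previous version of the clause. The condition of item 5 holds because the variable being introduced does not yet occur in the matrix. After $O(1)$ steps the matrix is $M\cup\Sigma$.

Now let
$$\chi=\exists\bar u\exists\bar w\,QQ'\,((M\otimes\bar\Sigma)\cup(N\otimes\Sigma)).$$
Every clause of $\chi\sqcup\phi^\flat$ includes a clause of $M\cup\Sigma$. Since $\Sigma$, $\bar\Sigma$ and $\phi^\flat$ have bounded size, $\chi\sqcup\phi^\flat$ has size $O(|\psi|+|\phi|)$. Lemma 12(b) therefore reaches it within the stated bounds.

For values of $\bar u,\bar w$ that make $\Sigma$ true, the matrix of $\chi$ is equivalent to $M$. For values that make $\Sigma$ false, it is equivalent to $N$. So $\chi$ is true in $I$ iff $I$ is a model of $\psi$ or a non-flat model of $\phi$. By Lemma 19, $\chi\sqcup\phi^\flat$ is equivalent to $\psi\vee\phi$.

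For the last statement, insert $Q'$ in front of $\{\Box\}$ and apply Lemma 12(b). ∎

The constant in this construction is exponential in $P$. For function-free languages, whose only function symbols are constants, there are also short chains to every subsumed formula itself.

**Theorem 21.** *Let $\mathcal L$ be function-free and $\psi\succeq\phi$. Then there is a chain from $\psi$ to $\phi$, using items 1–6, whose length and formula sizes are polynomial in $|\psi|+|\phi|$.*

**Proof** Choose $\tau$ and the $\theta$'s as in Theorem 8. Let $T$ consist of $c$ and the subterms of their values. Follow the proof of Theorem 15, with one member of $G$ for each clause of $\phi$.

Every path that is added is an initial segment of some $\pi_s$ with $s\in T$, or of the path belonging to a member of $G$. This holds because all universal entries of these paths lie in $T$, so the recursion in Lemma 14 stays among them. Hence polynomially many paths are added. Every $t^*$ is a variable or a constant, so $|\psi[\pi]|\leq|\psi|$ for each path $\pi$. The chain thus consists of polynomially many uses of item 4 and Lemma 12 on formulas of polynomial size. Each use takes polynomial length and space. ∎

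### 6.3 Limits for all operators

The third part of the next theorem uses an argument by infinitely many covers, of the kind familiar from nonexistence proofs for ideal operators [LN98, LH10].

**Theorem 22.** *Suppose $\mathcal L$ has a predicate of arity at least 2, and let $\eta$ be a downward refinement operator on $S$.*

*(a) Suppose $|\eta(\chi)|$ is polynomially bounded in $|\chi|$. Suppose also that every $\phi$ of size at most $n$ has an equivalent that is reached from $\top$ in at most $\ell(n)$ steps, through formulas of size polynomial in $n$. Then $\ell(n)\geq\varepsilon n$ for some $\varepsilon>0$ and all large $n$.*

*(b) If the sets $\eta(\chi)$ are finite and can be computed from $\chi$, then there is no computable $\ell$ such that $\psi\models\phi$ guarantees a chain from $\psi$ to $\phi$ itself of length at most $\ell(|\psi|+|\phi|)$.*

*(c) If $\eta$ is locally finite and weakly complete, then it is not proper.*

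**Proof** Let $r$ be the predicate, and write $r(x,y)$ for $r(x,y,\ldots,y)$.

(a) There are $(k-1)!$ functions $h$ on $\{1,\ldots,k-1\}$ with $i<h(i)\leq k$. Their sets $E_h=\{(i,i+1),(i,h(i))\mid i<k\}$ are distinct. Let
$$\phi_h=\exists x_1\ldots\exists x_k\bigwedge_{(i,j)\in E_h}r(x_i,x_j).$$
Its size is at most $ak$ for a constant $a$. It is true in an interpretation $I_h$ with domain $\{1,\ldots,k\}$ in which $r(x,y)$ defines $E_h$. If $\phi_{h'}$ is true in $I_h$, then the values of $x_1,\ldots,x_k$ increase strictly. So $x_i=i$ for all $i$, and $E_{h'}\subseteq E_h$. The $\phi_h$ are therefore pairwise inequivalent.

Each formula on the chains to their equivalents has at most $k^e$ refinements, for a constant $e$. Thus $(k^e+1)^{\ell(ak)}\geq(k-1)!$. The same holds with $\ell(n)$ for any $n\geq ak$. Taking $k=\lfloor n/a\rfloor$ and logarithms gives the claim.

(b) Searching all chains up to that length would decide implication in $S$. But validity is undecidable already for one binary predicate without equality [BGG97].

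(c) Let $J_k$ be an interpretation with $k$ elements in which $r(x,y)$ defines equality. Take a sentence with equality that describes $J_k$ up to isomorphism, and conjoin the finitely many equality axioms for $\mathcal L$. Replace each $s=t$ by $r(s,t)$, and let $\chi_k$ be a PCNF of the result. Then $J_l$ satisfies $\chi_k$ iff $l=k$, so the $\chi_k$ are satisfiable and pairwise inequivalent.

In any model of $\chi_k$, the formula $r(x,y)$ defines a congruence whose quotient is isomorphic to $J_k$. So all models of $\chi_k$ satisfy the same sentences of $\mathcal L$. Consequently, every sentence strictly stronger than $\chi_k$ is unsatisfiable.

Suppose $\eta$ is proper. In a chain from $\top$, every formula after the first is then satisfiable. A chain from $\top$ to an equivalent of $\chi_k$ must therefore have length 1. Weak completeness now makes $\eta(\top)$ infinite. ∎

## 7 Conclusion and Future Work

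For finite languages without equality, weak completeness on PCNF can be strengthened to completeness for logical implication, while the number of refinements drops from exponential to quadratic. The operator has three layers. Items 1–6 generate subsumption, items 1–8 generate explicit implication, and the exchange of separated quantifiers gives full implication. Every consequence is reached up to equivalence by a chain of linear length. A search space bounded by size thus needs only a constant factor of extra room to contain these chains.

Several questions remain. We do not know whether Theorem 21 holds in the presence of function symbols. Our proof of Theorem 17 passes through Herbrand's theorem, and we have not determined whether $\delta$-chains can be kept polynomial in the length of sequent proofs with cut. Finally, the system PCL of [NLRR00] admits only range restricted formulas, whereas our chains may leave that class. A complete operator that stays inside it would be useful for implementations.
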